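# On existence, compactness and uniqueness for the sweeping process generated by the generalized projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$. We study the sweeping process $-\frac{d}{dt}Jx(t)\in N^\pi(C(t);x(t))$, where $C$ is Lipschitz for the Hausdorff distance and $Jx(\cdot)$ is required to be absolutely continuous. We prove that the solution set is nonempty and compact for all uniformly generalized prox-regular moving sets (equivalently, for all convex ones) if and only if $X$ is 2-uniformly smooth and has Kalton's property $(L^*)$. This gives existence without any compactness assumption in $\ell_p$, $2\le p<\infty$. In contrast, in $L_p[0,1]$, $2<p<\infty$, some convex problem has no solution. We also prove that all convex problems have exactly one solution if and only if $X$ is a Hilbert space.

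**Keywords:** generalized projection; $V$-proximal normal cone; generalized prox-regular set; sweeping process; property $(L^*)$; characterization of Hilbert spaces

**Mathematics Subject Classification:** 34A60, 49J53, 46B20, 46C15

## 1. Introduction

The sweeping process describes a point pushed by a moving set, and it is the continuous-time form of repeated projection. Moreau [15] proved that in a Hilbert space it has exactly one solution whenever the moving set is closed, convex and Lipschitz. No compactness is needed. For nonconvex sets in Hilbert spaces, see [10].

A substantial theory has been built to carry this result to Banach spaces. It starts from Alber's generalized projection $\pi_S$ [1]. Bounkhel and Al-Yusof [7] derived from it the $V$-proximal normal cone $N^\pi$, and Bounkhel and Bachar [9] defined the corresponding prox-regular sets. Recently, Al-Tane, Lee and Bounkhel [2] extended these notions to the generalized $f$-projection and proposed their use for evolution problems.

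The evolution attached to $\pi_S$ was introduced, for convex sets, in [8]:
$$-\frac{d}{dt}Jx(t)\in N^\pi(C(t);x(t)),\qquad x(t)\in C(t),\qquad x(0)=x_0. \tag{SP}$$
Existence theorems appear in [5, 8] for convex sets, and in [4] for generalized prox-regular sets in 2-uniformly smooth spaces. To our knowledge, the existence results for (SP) outside Hilbert spaces all rely on a compactness condition, and uniqueness has not been decided.

Both difficulties are familiar from doubly nonlinear equations [12], and non-Euclidean norms are known to destroy the contractivity of gradient flows [16]. Note that (SP) differs from the inclusion of Bernicot and Venel [3], which constrains $\dot x$ itself and is built from the metric projection. We do not treat that inclusion.

The present paper determines how much of Moreau's theorem survives for (SP) in a uniformly convex and uniformly smooth space $X$.

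In Section 3, we prove existence without compactness for uniformly generalized prox-regular moving sets, assuming that $X$ is 2-uniformly smooth and has property $(L^*)$. Kalton [14] introduced this property for an unrelated purpose, the extension of operators into $C(K)$-spaces.

In Section 4, we show that these two assumptions are necessary and sufficient for all solution sets to be nonempty and compact (Theorem 4.4).

Section 5 shows that unique solvability of all convex problems characterizes Hilbert spaces isometrically (Theorem 5.3). In every other 2-uniformly smooth $X$, planes included, a moving segment carries two solutions issued from the origin.

Section 6 gives a convex problem without solutions in $L_p[0,1]$, $2<p<\infty$. Thus solvability of (SP) distinguishes $\ell_p$ from $L_p$, although these spaces have the same moduli of convexity and smoothness.

## 2. Preliminaries

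In the whole paper, $X$ is a real uniformly convex and uniformly smooth Banach space with closed unit ball $\mathbb B$. The normalized duality mapping $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a homogeneous bijection whose inverse $J^*$ is the duality mapping of $X^*$. Both mappings are uniformly continuous on bounded sets. In particular, uniformly for $u$ in bounded subsets of $X^*$,
$$\|u+v\|^2=\|u\|^2+2\langle v,J^*u\rangle+o(\|v\|). \tag{2.1}$$
The space $X$ is 2-uniformly smooth if and only if $J$ is Lipschitz. In that case $K$ denotes a Lipschitz constant of $J$. See [11] for background.

For $u\in X^*$ and $y\in X$, put
$$V(u;y)=\|u\|^2-2\langle u,y\rangle+\|y\|^2 .$$
This quantity lies between $(\|u\|-\|y\|)^2$ and $(\|u\|+\|y\|)^2$, and it vanishes only when $u=Jy$. Moreover,
$$V(Jx;y)+V(Jy;x)=2\langle Jx-Jy,x-y\rangle, \tag{2.2}$$
and, for absolutely continuous $u(\cdot)$,
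$$\frac{d}{dt}V(u(t);y)=2\langle \dot u(t),J^*u(t)-y\rangle\quad\text{a.e.} \tag{2.3}$$

Let $S\subset X$ be nonempty and closed. The generalized projection $\pi_S(u)$ is the set of minimizers of $V(u;\cdot)$ on $S$. It is nonempty for a dense set of $u\in X^*$ [6, Theorem 2.1]. For $x\in S$, the cone $N^\pi(S;x)$ consists of all $\xi\in X^*$ such that $x\in\pi_S(Jx+\alpha\xi)$ for some $\alpha>0$. Expanding $V$, as in [2, Lemma 3.3], turns this relation into
$$2\alpha\langle\xi,y-x\rangle\le V(Jx;y),\qquad\forall y\in S. \tag{2.4}$$
For convex $S$, the projection is single-valued and $N^\pi$ is the normal cone of convex analysis. By (2.4), the generalized prox-regularity of [9] and [2, Definition 4.3] takes the following form.

**Definition 2.1.** A closed set $S$ is *$r$-uniformly prox-regular*, where $r>0$, if
$$\langle\xi,y-x\rangle\le\frac{\|\xi\|}{2r}V(Jx;y),\qquad\forall x,y\in S,\ \forall\xi\in N^\pi(S;x). \tag{2.5}$$

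Closed convex sets satisfy (2.5) for every $r$.

**Definition 2.2.** A *moving set* is a map $C:[0,T]\rightrightarrows X$ with nonempty closed values that is $L$-Lipschitz for the Hausdorff distance, for some $L>0$. We call it convex, bounded or $r$-uniformly prox-regular if all its values are.

Given $x_0\in C(0)$, a *solution* of (SP) is a map $x$ such that $x(0)=x_0$, $x(t)\in C(t)$ for all $t$, $Jx(\cdot)$ is absolutely continuous, and the inclusion holds a.e. The set of solutions is denoted by $\mathcal S(C,x_0)$ and carries the topology of uniform convergence.

Solutions are continuous, but we do not require $x$ itself to be absolutely continuous. They are preserved by concatenation, by increasing affine changes of time, and by simultaneous dilation of $x$ and $C$.

To *interpolate* between bounded closed convex sets $A$ and $B$ means to use the moving set $(1-t)A+tB$, $0\le t\le1$. Every point of $A\cap B$ is a constant solution for this moving set.

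We first observe that 2-uniform smoothness cannot be avoided.

**Proposition 2.3.** *If $X$ is not 2-uniformly smooth, then (SP) has no solution for some moving set of the form $C(t)=\{c(t)\}$.*

*Proof.* Since $J$ is homogeneous and not Lipschitz, there are $a_k\ne b_k$ in $2^{-k}\mathbb B$ with $\|Ja_k-Jb_k\|\ge2^k\|a_k-b_k\|$. Choose integers $m_k$ with $2^{1-k}\le m_k\|a_k-b_k\|\le2^{2-k}$.

For $k=1,2,\dots$, travel along segments from $0$ to $a_k$, make $m_k$ round trips to $b_k$, and return to $0$. The resulting curve has finite length. If $c$ is its arclength parametrization, then $Jc$ has infinite variation. □

**Lemma 2.4.** *Let $X$ be 2-uniformly smooth. For $u,v\in X^*$ and $y,y'\in X$,*
$$\|u-Jy\|^2\le KV(u;y),\qquad V(u;y')^{1/2}\le V(u;y)^{1/2}+\sqrt K\,\|y'-y\|, \tag{2.6}$$
$$\|u-v\|^2\le K\langle u-v,J^*u-J^*v\rangle. \tag{2.7}$$

*Proof.* The derivative of $V(u;\cdot)$ at $y$ is $2(Jy-u)$, so
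$$0\le V(u;y+h)\le V(u;y)+2\langle Jy-u,h\rangle+K\|h\|^2 .$$
Minimizing over $h$ gives the first inequality of (2.6). Substituting it back gives the second. Inequality (2.7) follows from the first and (2.2). □

**Lemma 2.5.** *Let $X$ be 2-uniformly smooth, and let $C$ be an $r$-uniformly prox-regular moving set. For every solution $x$, the map $u=Jx$ is $2KL$-Lipschitz.*

*Proof.* Let $s<T$ be a Lebesgue point of $\dot u$. For $\tau>s$, choose $y_\tau\in C(\tau)$ with $\|y_\tau-x(s)\|\le2L(\tau-s)$. By (2.2),
$$V(u(\tau);x(s))\le2\|u(\tau)-u(s)\|\,\|x(\tau)-x(s)\|=o(\tau-s).$$
Hence $V(u(\tau);y_\tau)=o(\tau-s)$ by (2.6). Testing (2.5) with $y_\tau$ gives, for a.e. $\tau$,
$$\langle\dot u(\tau),x(\tau)-x(s)\rangle\le\|\dot u(\tau)\|\,(2L+o(1))(\tau-s).$$
By (2.6) and (2.3),
$$K^{-1}\|u(t)-u(s)\|^2\le V(u(t);x(s))\le(4L+o(1))\int_s^t\|\dot u(\tau)\|(\tau-s)\,d\tau .$$
Divide by $(t-s)^2$ and let $t\downarrow s$. This gives $K^{-1}\|\dot u(s)\|^2\le2L\|\dot u(s)\|$. □

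## 3. Existence without compactness

In a Hilbert space, one proves existence by estimating the distance between two approximate solutions. Section 5 shows that no such estimate is available in general. We estimate instead the distance from a sequence of approximate solutions to its weak limit. The relevant condition is the following one from [14].

**Definition 3.1.** The space $X$ has *property $(L^*)$* if, for every $b\in X^*$ and all weakly null sequences $(w_n)$, $(w_n')$ in $X^*$,
$$\|w_n\|-\|w_n'\|\to0\quad\Longrightarrow\quad\|b+w_n\|-\|b+w_n'\|\to0 .$$

**Example 3.2.** Hilbert spaces and finite-dimensional spaces have $(L^*)$. So does $\ell_p$, $1<p<\infty$, because weakly null sequences in its dual $\ell_q$ satisfy $\|b+w_n\|^q-\|w_n\|^q\to\|b\|^q$.

We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$.

**Lemma 3.3.** *Let $X$ be 2-uniformly smooth with property $(L^*)$. Let $b\in X^*$, and let $(w_n)$ be weakly null in $X^*$ with $\|w_n\|\to\rho>0$. There is $c\ge1/K$ such that, for every weakly null $(v_n)$ in $X^*$,*
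$$\operatorname{Lim}\langle v_n,J^*(b+w_n)\rangle=c\operatorname{Lim}\langle v_n,J^*w_n\rangle .$$

*Proof.* Put $\alpha=\rho^{-2}\operatorname{Lim}\langle v_n,J^*w_n\rangle$. By (2.1),
$$\mu(s):=\rho^{-1}\operatorname{Lim}\|w_n+sv_n\|=1+\alpha s+o(s).$$
For fixed $s$, apply $(L^*)$ along a subsequence realizing the limits involved. We obtain
$$\operatorname{Lim}\|b+w_n+sv_n\|^2=\operatorname{Lim}\|b+\mu(s)w_n\|^2 .$$
Differentiation at $s=0$, justified by (2.1), gives the formula with $c=\rho^{-2}\operatorname{Lim}\langle w_n,J^*(b+w_n)\rangle$. Since $\langle w_n,J^*b\rangle\to0$, inequality (2.7) gives $c\ge1/K$. □

**Definition 3.4.** Let $C$ be a moving set and $x_0\in C(0)$. Maps $x_n:[0,T]\to X$, with $u_n=Jx_n$, form an *approximating sequence* if:

1. the $u_n$ have a common Lipschitz constant, $x_n(0)\to x_0$, and $\sup_t d(x_n(t),C(t))\to0$;
2. there is $\kappa>0$ such that, for every $R>0$, there are $\varepsilon_n\to0$ for which, at a.e. $t$,
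$$\langle-\dot u_n(t),y-x_n(t)\rangle\le\kappa V(u_n(t);y)+\varepsilon_n,\qquad\forall y\in C(t)\cap R\mathbb B. \tag{3.1}$$

**Proposition 3.5.** *Let $X$ be 2-uniformly smooth with property $(L^*)$. Every approximating sequence has a subsequence converging uniformly to an element of $\mathcal S(C,x_0)$.*

*Proof.* The maps $x_n=J^*u_n$ are uniformly bounded and equicontinuous. By reflexivity and a diagonal argument, we may assume that $u_n(t)\rightharpoonup u(t)$ for every $t$, with $u$ Lipschitz. Put $w_n=u_n-u$. By the Arzelà–Ascoli theorem, we may also assume that $\|w_n(t)\|\to\rho(t)$ uniformly. The function $\rho$ is Lipschitz and $\rho(0)=0$.

Fix $R>0$. Let $s<t$ and $y\in C(s)\cap R\mathbb B$. At a time $\tau\in[s,t]$, apply (3.1), with radius $R+2LT$, to a point $y_\tau\in C(\tau)$ within $2L(t-s)$ of $y$. Replace $y_\tau$, $x_n(\tau)$, $u_n(\tau)$ by $y$, $x_n(s)$, $u_n(s)$, leaving $\dot u_n(\tau)$ unchanged. The error is at most $\omega(t-s)$, where $\omega(0+)=0$ and $\omega$ does not depend on $n$, $s$ or $y$. Integration in $\tau$ gives
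$$\langle u_n(s)-u_n(t),y-x_n(s)\rangle\le(t-s)\big[\kappa V(u_n(s);y)+\omega(t-s)+\varepsilon_n\big]. \tag{3.2}$$

Take $R>\sup_{n,t}\|x_n(t)\|$, and consider the weakly null sequence
$$v_n=w_n(t)-w_n(s)-2\kappa(t-s)w_n(s).$$
Since $d(x_m(s),C(s))\to0$, we may put $y=x_m(s)$ in (3.2) at the cost of an error tending to zero with $m$. Exchange $m$ and $n$, add the two inequalities, and use (2.2). This yields
$$\langle v_n-v_m,x_n(s)-x_m(s)\rangle\le2(t-s)\omega(t-s)+o(1),\qquad m,n\to\infty .$$
Take $\operatorname{Lim}$ in $m$ and then in $n$. Both mixed terms vanish, because $(v_n)$ is weakly null and $(x_n(s))$ converges weakly along the ultrafilter. Hence
$$\operatorname{Lim}\langle v_n,J^*(u(s)+w_n(s))\rangle\le(t-s)\omega(t-s).$$

If $\rho(s)>0$, Lemma 3.3 gives $\operatorname{Lim}\langle v_n,J^*w_n(s)\rangle\le K(t-s)\omega(t-s)$. If $\rho(s)=0$, this bound is trivial. Therefore, by (2.1),
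$$\rho(t)^2-\rho(s)^2=2\operatorname{Lim}\langle w_n(t)-w_n(s),J^*w_n(s)\rangle+o(t-s)\le4\kappa\rho(s)^2(t-s)+o(t-s).$$
Thus $(\rho^2)'\le4\kappa\rho^2$ a.e., and $\rho\equiv0$ by Gronwall's lemma.

It follows that $x_n\to x:=J^*u$ uniformly, with $x(0)=x_0$ and $x(t)\in C(t)$. In (3.2), now with arbitrary $R$, let $n\to\infty$, divide by $t-s$, and let $t\downarrow s$. At every $s<T$ where $u$ is differentiable, we get
$$\langle-\dot u(s),y-x(s)\rangle\le\kappa V(Jx(s);y),\qquad\forall y\in C(s).$$
By (2.4), $-\dot u(s)\in N^\pi(C(s);x(s))$. □

We apply this to Moreau's catching-up scheme, written with generalized projections as in [4, 8]. Take a partition $0=t_0<\dots<t_N=T$, with steps $h_k=t_{k+1}-t_k$, and a starting point $y_0\in X$. Choose successively $z_k\in X^*$ and $y_{k+1}$ such that
$$V(z_k;y_k)\le h_k^4,\qquad y_{k+1}\in\pi_{C(t_{k+1})}(z_k). \tag{3.3}$$
This is possible because the projection has dense domain. For convex sets one may take $z_k=Jy_k$, and we then call the scheme *exact*.

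The *catching-up approximation* equals $y_k$ on $[t_k,t_{k+1})$ and $y_N$ at $T$. A *catching-up sequence* is a sequence of such approximations whose meshes tend to $0$ and whose starting points tend to $x_0$.

**Theorem 3.6.** *Let $X$ be 2-uniformly smooth with property $(L^*)$. Let $C$ be an $r$-uniformly prox-regular moving set and $x_0\in C(0)$. Then $\mathcal S(C,x_0)$ is nonempty and compact, and every catching-up sequence has a subsequence converging uniformly to a solution.*

*Proof.* By (3.3) and (2.6),
$$\|z_k-Jy_k\|\le\sqrt K h_k^2,\qquad\|z_k-Jy_{k+1}\|\le\sqrt Kh_k^2+K\,d(y_k,C(t_{k+1})).$$
The last distance is at most $Lh_k$ for $k\ge1$, and at most $\|y_0-x_0\|+Lh_0$ for $k=0$. In particular, $y_1\to x_0$ along a catching-up sequence.

For the $n$-th member of the sequence, let $u_n$ equal $Jy_1$ on $[0,t_1]$ and interpolate the values $Jy_k$ affinely afterwards. Then $u_n$ is Lipschitz with constant $M=KL+2T\sqrt K$. By uniform continuity of $J^*$, the map $x_n=J^*u_n$ differs from both $y_k$ and $y_{k+1}$ on $[t_k,t_{k+1}]$ by $o(1)$, uniformly in $k$. This proves condition (1) of Definition 3.4.

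For $k\ge1$, the functional $\xi_k=(z_k-Jy_{k+1})/h_k$ belongs to $N^\pi(C(t_{k+1});y_{k+1})$. It satisfies $\|\xi_k\|\le M$, and $\|\xi_k+\dot u_n\|\le\sqrt Kh_k$ on $(t_k,t_{k+1})$. Given $t$ in this interval and $y\in C(t)\cap R\mathbb B$, apply (2.5) to $\xi_k$ and a point of $C(t_{k+1})$ within $2Lh_k$ of $y$. We obtain (3.1) with $\kappa=M/(2r)$ and an error tending to zero uniformly. On $(0,t_1)$, inequality (3.1) is trivial. Proposition 3.5 now gives the convergence statement, and hence existence.

Finally, by Lemma 2.5 and (2.5), every sequence of solutions is approximating, with $\kappa=KL/r$. Proposition 3.5 gives compactness. □

## 4. Necessity of property $(L^*)$

We now show that, without $(L^*)$, a moving convex set can amplify infinitely many separated points at once. The first lemma turns an amplification into solutions issued from the origin.

**Lemma 4.1.** *Let $X$ be 2-uniformly smooth and $\lambda>1$. Let $D$ be a bounded convex moving set on $[1,\lambda]$ with $D(\lambda)=\lambda D(1)$. Then*
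$$C(0)=\{0\},\qquad C(\lambda^{-k}t)=\lambda^{-k}D(t)\quad(1\le t\le\lambda,\ k\ge1)$$
*defines a bounded convex moving set on $[0,1]$. If $y$ is a solution for $D$ with $y(\lambda)=\lambda y(1)$, then $x(\lambda^{-k}t)=\lambda^{-k}y(t)$ defines an element of $\mathcal S(C,0)$ with $x(1)=y(1)$.*

*Proof.* The pieces agree at the times $\lambda^{-k}$. The rescaling preserves the inclusion and the Lipschitz constants of $D$ and $Jy$, the latter being finite by Lemma 2.5. By boundedness, $C(t)\to\{0\}$ and $x(t)\to0$ as $t\downarrow0$. □

**Lemma 4.2.** *If $X$ fails $(L^*)$, there are $b\in X^*$ and weakly null sequences $(w_n)$, $(v_n)$ in $X^*$ such that*
$$\lim\langle v_n,J^*w_n\rangle<0<\lim\langle v_n,J^*(b+w_n)\rangle. \tag{4.1}$$

*Proof.* There are $b$ and weakly null sequences $(a_n)$, $(a_n')$ whose norms have a common limit $\rho$, while $\lim\|b+a_n\|<\lim\|b+a_n'\|$. Necessarily $\rho>0$. Replacing $(a_n')$ by a subsequence, we may assume that $\langle a_n',J^*a_n\rangle\to0$.

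For $\xi\in\mathbb R^2$, put $A_n\xi=\xi_1a_n+\xi_2a_n'$. Along a subsequence, $\|A_n\xi\|^2$ and $\|b+A_n\xi\|^2$ converge locally uniformly, together with their gradients, to $C^1$ functions $\tau_0$ and $\tau_1$. Testing against $J^*a_n$ gives $\tau_0(1-s,s)\ge(1-s)^2\rho^2$, and also $\tau_0(0,1)=\rho^2$. So, for $0<\varepsilon<1$, the formula
$$\xi(s)=\frac{(1-\varepsilon s)\rho}{\tau_0(1-s,s)^{1/2}}\,(1-s,s),\qquad0\le s\le1,$$
defines a $C^1$ curve.

The function $\tau_0(\xi(s))=(1-\varepsilon s)^2\rho^2$ has negative derivative. For small $\varepsilon$ we have $\tau_1(\xi(1))>\tau_1(\xi(0))$, so $\tau_1\circ\xi$ has positive derivative at some $s$. Take $w_n=A_n\xi(s)$ and $v_n=A_n\dot\xi(s)$. □

**Proposition 4.3.** *Let $X$ be 2-uniformly smooth and fail $(L^*)$. There is a bounded convex moving set $C$, with $C(0)=\{0\}$, such that $\mathcal S(C,0)$ is not relatively compact. Moreover, some exact catching-up sequence for $C$ has no uniformly convergent subsequence.*

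*Proof.* Take $b,w_n,v_n$ from Lemma 4.2. By (4.1), $\liminf\|w_n\|>0$. For $q=(\beta,\alpha,\gamma)\in\mathbb R^3$, put
$$W_n(q)=\alpha w_n+\gamma v_n,\qquad U_n(q)=\beta b+W_n(q),\qquad Y_n(q)=J^*U_n(q).$$
The maps $Y_n$ are uniformly bounded and equicontinuous on bounded sets. After passing to a subsequence, $Y_n(q)\rightharpoonup Y(q)$ for all $q$, and
$$G(q,d)=\lim\langle W_n(d),Y_n(q)\rangle$$
exists locally uniformly. The function $G$ is continuous, and it is linear in $d$.

*Step 1: a polygon with a gain.* For $\varepsilon>0$ and $\lambda=1+\varepsilon^2$, consider the polygonal path with successive vertices
$$(0,1,0),\quad(0,\lambda^3,\varepsilon),\quad(1,\lambda^2,\varepsilon/\lambda),\quad(1,\lambda^2,0),\quad(0,\lambda,0).$$
We claim that, for small $\varepsilon$, there is $\delta>0$ such that on each edge $q(s)=q(0)+sd$, $0\le s\le1$,
$$G(q(s),d)\le-4\delta. \tag{4.2}$$

As $\varepsilon\to0$, the first edge shrinks to $(0,1,0)$ and $d/\varepsilon\to(0,0,1)$. The third edge shrinks to $(1,1,0)$ and $d/\varepsilon\to(0,0,-1)$. So $G(q(s),d)<0$ on these two edges, by (4.1).

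On the other two edges, $W_n(d)$ is a negative multiple of $W_n(q(s))$, with a factor independent of $n$. By (2.7), at their points $q$ and for small $\varepsilon$,
$$G(q,q)=\lim\langle W_n(q),J^*U_n(q)-J^*(\beta b)\rangle\ge K^{-1}\liminf\|W_n(q)\|^2>0 .$$
Compactness of the edges gives (4.2). We fix such an $\varepsilon$.

*Step 2: separating the trajectories.* Fix an edge. Write $\zeta_n=U_n(d)=d_1b+W_n(d)$, and abbreviate $Y_n(q(s))$ and $Y(q(s))$ to $Y_n(s)$ and $Y(s)$. Then
$$\langle\zeta_n,Y_m(s)-Y_n(s)\rangle=\langle\zeta_n,Y(s)-Y_n(s)\rangle+d_1\langle b,Y_m(s)-Y(s)\rangle+\langle W_n(d),Y_m(s)-Y(s)\rangle .$$
The first term tends to $-G(q(s),d)\ge4\delta$ as $n\to\infty$. The second tends to $0$ as $m\to\infty$. The third tends to $0$ when either index tends to infinity and the other is fixed. By equicontinuity, all these limits are uniform in $s$. We can therefore select a subsequence inductively so that, on all four edges,
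$$\langle\zeta_n,Y_m(s)-Y_n(s)\rangle\ge2\delta,\qquad m\ne n,\quad0\le s\le1. \tag{4.3}$$
In particular, $\inf_n\|\zeta_n\|>0$.

*Step 3: realizing an edge.* The continuous functions $g_n(s)=\langle\zeta_n,Y_n(s)\rangle$ converge uniformly. By (2.7),
$$g_n(s')-g_n(s)\ge c(s'-s)\quad(s\le s'),\qquad c=K^{-1}\inf_n\|\zeta_n\|^2>0 .$$
For $t\in[0,1]$, put $l_n(t)=(1-t)g_n(0)+tg_n(1)$ and $s_n(t)=g_n^{-1}(l_n(t))$. Each $s_n$ is increasing and Lipschitz, and
$$c\|s_n-s_m\|_\infty\le\|l_n-l_m\|_\infty+\|g_n-g_m\|_\infty\to0 .$$
Let $y_n(t)=Y_n(s_n(t))$. Discard finitely many indices and number the remaining ones from $0$. By (4.3) and equicontinuity, we obtain
$$\langle\zeta_n,y_n(t)\rangle=l_n(t),\qquad\langle\zeta_n,y_m(t)\rangle\ge l_n(t)+\delta\quad(m\ne n). \tag{4.4}$$

Let $R$ bound all the norms $\|y_n(t)\|$ on the four edges. The closed convex set
$$F(t)=\{y\in R\mathbb B:\ \langle\zeta_n,y\rangle\ge l_n(t)\text{ for all }n\ge1\}$$
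contains every $y_m(t)$ and decreases with $t$. To see that $F$ is Lipschitz, let $A$ bound the slopes of the $l_n$. Take $t<t'$, $y\in F(t)$ and $\mu=\min\{1,A(t'-t)/\delta\}$. By (4.4), the point $(1-\mu)y+\mu y_0(t')$ belongs to $F(t')$, and it lies within $2R\mu$ of $y$.

For $n\ge1$, we have $-\zeta_n\in N^\pi(F(t);y_n(t))$ and $Jy_n(t)=U_n(q(0))+s_n(t)\zeta_n$. Hence $y_n$ is a solution for $F$, and
$$\pi_{F(t')}(Jy_n(t))=\{y_n(t')\},\qquad t\le t'. \tag{4.5}$$

*Step 4: conclusion.* Start from $R\mathbb B$, run the four moving sets of Step 3 in order, and finish at $\lambda R\mathbb B$. Fill the gaps by interpolation, keeping all the $y_n$ at rest there. After a change of time, we have a moving set $D$ as in Lemma 4.1, with solutions going from $J^*w_n$ to $\lambda J^*w_n$.

The lemma gives $C$ and solutions $x_n\in\mathcal S(C,0)$ with $x_n(1)=J^*w_n$. These endpoints have no convergent subsequence, since $(w_n)$ is weakly null and $\liminf\|w_n\|>0$.

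Finally, take a partition of mesh $\lambda^{-n}$ with $t_1=\lambda^{-n}$, containing the finitely many junction times of the construction in $[\lambda^{-n},1]$. Start the exact scheme at $x_n(t_1)$, which tends to $0$. By (4.5), its iterates are $x_n(t_k)$ for $k\ge1$, so it ends at $J^*w_n$. □

Combining Theorem 3.6 with Propositions 2.3 and 4.3 gives our first characterization.

**Theorem 4.4.** *For a uniformly convex and uniformly smooth Banach space $X$, the following are equivalent:*

1. *$X$ is 2-uniformly smooth and has property $(L^*)$;*
2. *$\mathcal S(C,x_0)$ is nonempty and compact for every $r>0$, every $r$-uniformly prox-regular moving set $C$ and every $x_0\in C(0)$;*
3. *$\mathcal S(C,x_0)$ is nonempty and compact for every bounded convex moving set $C$ and every $x_0\in C(0)$.*

*If $X$ is 2-uniformly smooth, they are also equivalent to:*

4. *every exact catching-up sequence for a bounded convex moving set has a uniformly convergent subsequence.*

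## 5. Uniqueness and Hilbert spaces

In the next two lemmas, $X$ is 2-uniformly smooth and $E$ is a two-dimensional subspace. We say that a two-point subset of $E$ *leads to* another if the first can be moved onto the second along Lipschitz curves $p,q$ in $E$ satisfying
$$\Big\langle\frac{d}{dt}Jp,\,q-p\Big\rangle\ge0,\qquad\Big\langle\frac{d}{dt}Jq,\,p-q\Big\rangle\ge0\quad\text{a.e.} \tag{5.1}$$
Condition (5.1) says that both endpoints solve (SP) for the moving segment $[p(t),q(t)]$. The relation is transitive, and we denote it by $\rightsquigarrow$.

The basic motion turns one point about the other.

**Lemma 5.1.** *If $c,z,z'\in E$ and $V(Jz;c)=V(Jz';c)>0$, then $\{c,z\}\rightsquigarrow\{c,z'\}$.*

*Proof.* Let $d^2$ be the common value, with $d>0$, and put $\Sigma=\{y\in E:V(Jy;c)=d^2\}$. If $q\equiv c$ and $p$ is a Lipschitz curve in $\Sigma$, then (5.1) holds with equalities, by (2.3). It suffices to join $z$ to $z'$ by a curve of finite length in $\Sigma$.

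Write $c=\|c\|e$ with $e\in E$ a unit vector, and choose $e'\in E$ independent of $e$. For $0\le\sigma\le\pi$, let $e(\sigma)$ be the normalization of $e\cos\sigma+e'\sin\sigma$. This is a Lipschitz curve. The function $N(t)=\|te+e'\|$ is strictly convex, and $\langle Je(\sigma),e\rangle=N'(\cot\sigma)$ for $0<\sigma<\pi$. Hence
$$\vartheta(\sigma)=\arccos\langle Je(\sigma),e\rangle$$
is an increasing homeomorphism of $[0,\pi]$. For $\varrho\ge0$,
$$V(J(\varrho e(\sigma));c)=\varrho^2-2\varrho\|c\|\cos\vartheta(\sigma)+\|c\|^2 .$$
Thus $\varrho e(\sigma)\in\Sigma$ exactly when $(\varrho,\vartheta(\sigma))$ are polar coordinates of a point on the upper Euclidean semicircle with centre $(\|c\|,0)$ and radius $d$.

Along that semicircle, $\varrho$ is monotone and $\vartheta$ is piecewise monotone. (If the origin is an endpoint, define $\vartheta$ there by continuity.) So $\sigma$ is continuous and piecewise monotone, and $\varrho e(\sigma)$ traces an arc of finite length with endpoints $(\|c\|\pm d)e$. Replacing $e'$ by $-e'$ gives a second arc with the same endpoints. The two arcs cover $\Sigma$. □

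For a unit vector $e\in E$, $a\in\mathbb R$ and $d>0$, write $P_e(a,d)=\{ae,(a+d)e\}$. Such pairs can be transported with arbitrarily small loss of length.

**Lemma 5.2.** *If $0<d'<d$, then $P_e(a,d)\rightsquigarrow P_{e'}(a',d')$ for all unit vectors $e,e'\in E$ and all $a,a'\in\mathbb R$.*

*Proof.* Since $V(J(se);ae)=(s-a)^2$, Lemma 5.1 gives $P_e(a,d)\rightsquigarrow P_e(a\pm d,d)$. Moving one endpoint straight towards the other gives $P_e(a,d)\rightsquigarrow P_e(a,d'')$ whenever $0<d''\le d$.

For a large integer $n$, put $m=\lceil(a+nd-a')/d\rceil$ and $d''=(a+nd-a')/m$. Then $d'\le d''\le d$, and
$$P_e(a,d)\rightsquigarrow P_e(a+nd,d)\rightsquigarrow P_e(a+nd,d'')\rightsquigarrow P_e(a',d'')\rightsquigarrow P_e(a',d').$$
This proves the case $e'=e$. In general, take $d_0\in(d',d)$ and pass through $P_e(0,d_0)\rightsquigarrow P_{e'}(0,d_0)$, which is Lemma 5.1 with $c=0$. □

**Theorem 5.3.** *Let $X$ be uniformly convex and uniformly smooth.*

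1. *If $X$ is 2-uniformly smooth and its norm does not come from an inner product, there is a moving segment $C$ in a plane of $X$, with $C(0)=\{0\}$, for which (SP) has two distinct Lipschitz solutions.*
2. *Problem (SP) has exactly one solution for every convex moving set and every initial point if and only if $X$, with its given norm, is a Hilbert space.*

*Proof.* (1) If $\langle Jx,y\rangle$ were symmetric in $x$ and $y$, it would be an inner product inducing the norm. So there are $x,y$, necessarily linearly independent, with
$$0<d_1:=V(Jx;y)^{1/2}<d_2:=V(Jy;x)^{1/2}.$$
Let $E$ be their span, and fix $1<\lambda<d_2/d_1$. Turn $y$ about $x$, apply Lemma 5.2, and then turn about $\lambda y$:
$$\{x,y\}\rightsquigarrow P_{x/\|x\|}(\|x\|,d_2)\rightsquigarrow P_{y/\|y\|}(\lambda\|y\|,\lambda d_1)\rightsquigarrow\{\lambda x,\lambda y\}.$$
If this motion sends $x$ to $\lambda y$, follow it by its dilate by $\lambda$, and replace $\lambda$ by $\lambda^2$. We may thus assume that it sends $x$ to $\lambda x$ and $y$ to $\lambda y$.

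Apply Lemma 4.1 to the moving segment. We obtain two Lipschitz solutions issued from $0$, one ending at $x$ and the other at $y$.

(2) Sufficiency is Moreau's theorem [15]. Necessity follows from Proposition 2.3 and part (1). □

## 6. A convex sweeping process without solutions

When $(L^*)$ fails, the amplification can destroy existence itself. The construction below forces mass to escape along an orthonormal sequence. This idea is classical in counterexamples to Peano's theorem in infinite dimensions; see [13].

**Theorem 6.1.** *Let $2<p<\infty$, and suppose that $X$ contains $\ell_2\oplus_p\ell_2$ isometrically, as $L_p[0,1]$ does. There is a bounded convex moving set $C$ on $[0,1]$, with $C(0)=\{0\}$, such that (SP) has no solution on any interval $[0,\tau]$, $0<\tau\le1$.*

*Proof.* In $L_p[0,1]$, such a subspace is spanned by a sequence of independent Gaussian variables on each half of the interval. For convex sets lying in a subspace, restricting functionals turns a solution in $X$ into a solution in that subspace.

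We may therefore assume that $X=H\oplus_pH$, where $H$ is a Hilbert space with norm $|\cdot|$ and orthonormal basis $e_0,e_1,\dots$. For $x=(x_1,x_2)\ne0$,
$$Jx=(u_1,u_2)=\|x\|^{2-p}\big(|x_1|^{p-2}x_1,\ |x_2|^{p-2}x_2\big). \tag{6.1}$$

*Step 1: the moving set.* For $k\ge1$, let $Z_k$ be the closed span of $\{e_j:j\ge k\}$, and let $Q_k$ be the orthogonal projection onto it. For $0\le a\le1$ and $0\le\theta\le\pi/2$, put
$$S_k(a,\theta)=\{(ae_0+z\cos\theta,\ z\sin\theta):\ z\in Z_k,\ |z|\le8\}.$$
Define $D_k$ on $[1,2]$ by seven phases of equal duration, with parameters varying affinely:

1. shrink $\frac12S_{k+1}(0,0)$ concentrically to the unit ball of $Z_{k+1}\times\{0\}$;
2. translate this ball by $(e_k/k,0)$;
3. interpolate to the larger set $S_k(0,0)$;
4. follow $S_k(0,\theta)$ as $\theta$ goes from $0$ to $\pi/2$;
5. follow $S_k(a,\pi/2)$ as $a$ goes from $0$ to $1$;
6. follow $S_k(1,\theta)$ as $\theta$ goes from $\pi/2$ to $0$;
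7. follow $S_k(a,0)$ as $a$ goes from $1$ to $0$.

The $D_k$ are uniformly bounded and uniformly Lipschitz, and $D_k(1)=\frac12D_{k+1}(2)$. Hence $C(0)=\{0\}$ and $C(2^{-k}t)=2^{-k}D_k(t)$ define a moving set on $[0,1]$.

*Step 2: the effect of $D_k$.* Consider any solution for $D_k$, starting at $(w,0)$. Phases 1–3 take place in the Hilbert space $H\times\{0\}$, where solutions are unique. They produce a radial truncation, a translation and a rest, and they end at $(\bar z,0)$, where
$$\bar z=\frac{w}{\max\{1,|w|\}}+\frac{e_k}{k},\qquad0<\varrho:=|\bar z|\le2 .$$
We claim that the solution ends at a point $(\hat z,0)$ such that
$$\hat z\text{ is a positive multiple of }\bar z,\qquad|\hat z|\ge\varrho^{\gamma},\qquad\gamma=\frac{p}{2(p-1)}<1. \tag{6.2}$$

In phases 4–6, write $x=(ae_0+z\cos\theta,z\sin\theta)$. The function $z(t)$ is continuous, and $|z|\le\sqrt2\|x\|$. As long as $|z|<8$, the inclusion gives
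$$\cos\theta\,Q_k\dot u_1+\sin\theta\,\dot u_2=0. \tag{6.3}$$
By (2.3), $V(Jx;(ae_0,0))$ is then constant in phases 4 and 6. In phase 5, $u_2$ is constant.

These conservation laws bound the solution. In phase 4, $\|x\|=\varrho\le2$. In phase 5, $\|x\|\le|u_1|+|u_2|\le1+\varrho\le3$. In phase 6, the constant value of $V$ is at most $16$, so $\|x\|\le5$. Since $5\sqrt2<8$, the value $|z|=8$ is never reached, and (6.3) holds throughout. The same laws show that $z$ never vanishes.

The direction of $z$ is constant in phase 5, by (6.1). In phases 4 and 6, consider $m=\cos\theta\,Q_ku_1+\sin\theta\,u_2$. It is absolutely continuous, and by (6.1) it is a positive multiple of $z$. By (6.3),
$$\dot m=\dot\theta\,(-\sin\theta\,Q_ku_1+\cos\theta\,u_2),$$
which is parallel to $z$, hence to $m$. Therefore $z/|z|=m/|m|$ is constant.

At the start of phase 6, we have $x=(e_0,z)$. Put $s=|z|$ and $N=(1+s^p)^{1/p}\ge1$. Then $\varrho=|u_2|=N^{2-p}s^{p-1}\le s^{p-1}$, and
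$$V(Jx;(e_0,0))=N^2-2N^{2-p}+1\ge N^2-N^{2-p}=\varrho s\ge\varrho^{2\gamma}.$$
At the end of phase 6, we have $x=(e_0+\hat z,0)$, and the same quantity equals $|\hat z|^2$. Phase 7 is an orthogonal translation in $H\times\{0\}$ and leaves $\hat z$ unchanged. This proves (6.2).

*Step 3: the contradiction.* Suppose that $x$ solves (SP) on $[0,\tau]$. For large $k$, write $x(2^{1-k})=2^{-k}(z_k,0)$ with $z_k\in Z_k$, and put $\mu_k=\min\{1,|z_{k+1}|/2\}$. Step 2, applied with $w=z_{k+1}/2$, gives
$$\mu_{k-1}\ge\tfrac12\max\{\mu_k,1/k\}^{\gamma}.$$
By iteration, $\mu_k\ge2^{-1/(1-\gamma)}(k+j)^{-\gamma^j}$ for every $j\ge1$. Letting $j\to\infty$, we get $\mu_k\ge c:=2^{-1/(1-\gamma)}$.

Again by (6.2), the unit vectors $f_k=z_k/|z_k|$ satisfy
$$f_k=\frac{\mu_kf_{k+1}+e_k/k}{(\mu_k^2+k^{-2})^{1/2}} .$$
Fix a large $k$. For every $j>k$,
$$|Q_jf_k|=\prod_{i=k}^{j-1}\big(1+(i\mu_i)^{-2}\big)^{-1/2}\ge\prod_{i=1}^{\infty}\big(1+(ci)^{-2}\big)^{-1/2}>0 .$$
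This is impossible, because $Q_jf_k\to0$ as $j\to\infty$. □

## 7. Conclusions

Within the class of uniformly convex and uniformly smooth spaces, we have identified those in which (SP) always has a nonempty compact solution set, and those in which it is always uniquely solvable for convex sets. The first are the 2-uniformly smooth spaces with property $(L^*)$. The second are the Hilbert spaces. For convex Lipschitz moving sets in the classical spaces, the outcome is as follows.

| Space | Behaviour of (SP) |
|---|---|
| $\ell_p$ and $L_p[0,1]$, $1<p<2$ | Existence can fail, even for a moving point |
| $\ell_2$ and $L_2[0,1]$ | Exactly one solution (Moreau) |
| $\ell_p$, $2<p<\infty$ | Nonempty compact solution set; uniqueness can fail |
| $L_p[0,1]$, $2<p<\infty$ | Existence and uniqueness can each fail |

The proof of Theorem 3.6 also shows why generalized prox-regularity suits this equation. By (2.2), the error term in (2.5) produces the same pairing that controls the distance to the weak limit.

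Theorem 4.4 characterizes existence together with compactness of the solution set. We have not determined whether existence alone forces $(L^*)$. Nor have we treated the evolution generated by the generalized $f$-projection of [2] with nonconstant $f$.
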